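# Sparse Grid Representations of Gaussian Processes: The Minimal Number of Linear Finite Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matérn Gaussian process priors are commonly replaced by combinations of $n$ tent functions with Gaussian Markov weights. We determine how fast $n$ must grow with the sample size $N$ for this replacement to preserve posterior contraction rates in regression and classification. Our construction splits the process exactly into independent scales and discretizes each scale on a few anisotropic grids. It improves the sufficient scaling of Sanz-Alonso and Yang by a power of $N$, for every smoothness and every dimension $D$. For smooth priors and $D\ge2$, it also beats the best single grid by a power of $N$. A lower bound for all priors spanned by tensor product tent functions shows that our exponents are optimal. In particular, $n\asymp N^{D/(2\beta+D)}$ is the minimal size giving the minimax rate for $\beta$-regular truths throughout the range $\beta<2D$, whereas a single grid of this size fails once $\beta>2$.

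## 1 Introduction

Exact inference with a Gaussian process (GP) prior is too expensive for many datasets in spatial statistics and machine learning. The stochastic partial differential equation approach [13] lowers the cost by replacing a Matérn-type GP $u$ with a finite element (FE) field

$$u_N(\mathbf x)=\sum_{i=1}^{n}w_ie_i(\mathbf x),\qquad \mathbf w\sim\mathcal N(\mathbf 0,\mathbf Q^{-1}),\tag{1.1}$$

where the $e_i$ are tent functions and $\mathbf Q$ is sparse. This paper asks for the smallest $n$ at which such a prior performs as well as $u$ on $N$ observations.

Sanz-Alonso and Yang [17] made the question precise by requiring that posterior contraction rates be preserved. For a prior with smoothness parameter $s$ on a $D$-dimensional box, their main result [17, Theorem 3.8] states that a uniform grid with

$$n\asymp N^{\frac{D}{(2s-2D)\wedge4}}\ \ \text{(regression, } s>D),\qquad n\asymp N^{\frac{D}{(2s-D)\wedge4}}\ \ \text{(classification, } s>D/2)\tag{1.2}$$

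nodes preserves every rate certified by the concentration function of $u$. Both exponents are at least $D/4$.

Part of this cost is unavoidable on a single grid, where linear elements have accuracy at best $n^{-2/D}$ for a generic smooth function. We show that it is avoidable within the class (1.1). Under the hypotheses of [17], and for all $s>D/2$, Theorem 3.4 replaces the exponents in (1.2) by

$$\frac{D}{2\beta}+\frac{(\beta-2D)_+}{4s}\qquad\text{and}\qquad\frac{D}{2s}+\frac{\beta\,(s-2D)_+}{4s^2},\qquad\beta=s-\frac D2,$$

and proves that no prior spanned by tensor product tent functions does better. The upper and lower bounds agree up to constants when $\beta<2D$ and $s<2D$, respectively. Otherwise they agree up to an arbitrarily small power of $N$, and the exponent is at most $1/4$ in every dimension. For example, in classification with $D=3$ and $s=5$, the scaling (1.2) is $N^{0.75}$, the best single grid needs $N^{0.615}$ nodes, and the optimal size is $N^{0.3}$.

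The closest later work is by Kim, Bhattacharya and Pati [11]. They place a prior on the resolution of a single grid and obtain minimax rates in regression up to logarithms. Their Lemma 3.2 contains the approximation scaling behind our single grid benchmark for regular truths. Convergence of FE priors is studied in [2, 4] and, with mass lumping, in [1]. Related size conditions are known for other approximations: $N^{D/(2\beta+D)}$ spectral inducing variables suffice in variational regression [14], and [10] treats banded covariance matrices. None of these works determines the minimal size of (1.1).

We borrow several ideas. Sparse grids and the combination technique come from [18, 9]; see [3] for a survey and [8] for functions of isotropic smoothness. They have been applied to classification [5] and to kernel approximation [20]. Sums of independent Markov fields at dyadic resolutions appear in [15]. Our lower bound counts empty boxes, as in discrepancy theory [16]. Like [17], we pass from priors to posteriors through [19]. Our contribution is a sparse grid prior that keeps the Matérn limit, the Markov structure and the contraction rates without logarithmic loss, together with the proof that its size is optimal.

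Section 2 fixes the setting and Section 3 states the results. Section 4 discusses their limitations, and Section 5 contains the proofs.

**Notation.** We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. Inequalities between multi-indices are componentwise. Constants in $\lesssim$ and $\asymp$ may depend on $D,s,\kappa$, the truth, and the depth $P$ introduced below. They never depend on $N$, the scale, the grid or the design.

## 2 Background and Problem Setting

This section introduces the exact prior, its FE versions, the statistical models and the hypotheses on the truth. We work on $\mathcal D=[0,1]^D$. Other boxes are handled by rescaling the coordinates, which changes the eigenvalues below by bounded factors.

### 2.1 Matérn-type Gaussian Processes

Fix $\kappa>0$ and $s>D/2$, and put $\beta=s-D/2$. The Neumann Laplacian has eigenfunctions $\psi_{\mathbf i}(\mathbf x)=\prod_d\cos(\pi i_dx_d)$ and eigenvalues $\Lambda_{\mathbf i}=\pi^2|\mathbf i|^2$, for $\mathbf i\in\mathbb N_0^D$. The Matérn-type GP is

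$$u=\sum_{\mathbf i}F(\Lambda_{\mathbf i})^{1/2}\,\xi_{\mathbf i}\,\frac{\psi_{\mathbf i}}{\|\psi_{\mathbf i}\|_2},\qquad F(\lambda)=\kappa^{2\beta}(\kappa^2+\lambda)^{-s}.$$

Here and below the $\xi$'s are independent standard Gaussians. The reproducing kernel Hilbert space (RKHS) $\mathbb H$ of $u$ has norm

$$\Big\|\sum_{\mathbf i}\hat g_{\mathbf i}\psi_{\mathbf i}\Big\|_{\mathbb H}^2\asymp\sum_{\mathbf i}(1+|\mathbf i|^2)^s\hat g_{\mathbf i}^2 .$$

The process has continuous paths, and

$$-\log\mathbb P(\|u\|_\infty<\epsilon)\lesssim\epsilon^{-D/\beta},\qquad0<\epsilon\le1;\tag{2.1}$$

see [17, proof of Proposition 3.11], which relies on [12]. We denote by $T_B$ the span of the $\psi_{\mathbf i}$ with $|\mathbf i|_\infty\le B$.

### 2.2 Finite Element Fields on a Tensor Grid

A *tent function* is a product $\prod_dt_d(x_d)$ of continuous piecewise linear functions, each with at most three breakpoints.

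For $\mathbf K\in\mathbb N^D$, consider the grid with $K_d$ equal cells in direction $d$. Its $\prod_d(K_d+1)$ nodal tent functions $e_i$ span a space $V_{\mathbf K}$, with nodal interpolation operator $I_{\mathbf K}$. Let $\mathbf G$ be the stiffness matrix, and let $\mathbf M$ be either the exact or the lumped mass matrix. All our results hold for both choices. For a positive function $\mathsf F$, define

$$u_{\mathbf K}[\mathsf F]=\sum_iw_ie_i,\qquad\mathbf w\sim\mathcal N\big(\mathbf 0,\ \mathsf F(\mathbf M^{-1}\mathbf G)\,\mathbf M^{-1}\big).$$

The prior analyzed in [17] is $u_{\mathbf K}[F]$ with exact mass matrix.

These fields are diagonal in the interpolated cosines. For $D=1$, let $\mathbf z_i$ be the nodal vector of $\psi_i$, $0\le i\le K$. These vectors are orthogonal with respect to $\mathbf M_{\rm lump}=K^{-1}\operatorname{diag}(\frac12,1,\dots,1,\frac12)$, with squared norms $\frac12$ or $1$. Moreover,

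$$\mathbf M_{\rm exact}\mathbf z_i=\frac{2+\cos(\pi i/K)}3\,\mathbf M_{\rm lump}\mathbf z_i,\qquad\mathbf G\mathbf z_i=2K^2\big(1-\cos(\pi i/K)\big)\,\mathbf M_{\rm lump}\mathbf z_i .$$

The two factors lie in $[\frac13,1]$ and $[4i^2,\pi^2i^2]$. Taking tensor products gives, in law,

$$u_{\mathbf K}[\mathsf F]=\sum_{\mathbf i\le\mathbf K}\mathsf F(\Lambda_{\mathbf K,\mathbf i})^{1/2}c_{\mathbf K,\mathbf i}\,\xi_{\mathbf i}\,I_{\mathbf K}\psi_{\mathbf i},\qquad\Lambda_{\mathbf K,\mathbf i}\asymp|\mathbf i|^2,\quad c_{\mathbf K,\mathbf i}\asymp1.\tag{2.2}$$

The constants depend only on $D$, however anisotropic the grid is. For fixed $\mathbf i$, we have $\Lambda_{\mathbf K,\mathbf i}\to\Lambda_{\mathbf i}$ and $c_{\mathbf K,\mathbf i}\to\|\psi_{\mathbf i}\|_2^{-1}$ as $\min_dK_d\to\infty$.

### 2.3 Regression, Classification and Posterior Contraction

We use the two models of [17].

- **Regression.** The design points $\mathbf X_1,\dots,\mathbf X_N$ are deterministic and distinct, and $Y_i\sim\mathcal N(f_0(\mathbf X_i),\tau^2)$ independently, with $\tau$ known. We set $\omega_0=f_0$ and use the prior $\Pi_N=\operatorname{Law}(u_N)$. The loss $\|\cdot\|$ is the empirical norm, $\|f\|_N^2=N^{-1}\sum_if(\mathbf X_i)^2$.
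- **Classification.** The pairs $(\mathbf X_i,Y_i)$ are i.i.d., with $\mathbf X_i$ uniform on $\mathcal D$ and $Y_i\mid\mathbf X_i\sim\text{Bernoulli}(f_0(\mathbf X_i))$. With $\Phi$ the logistic function, we set $\omega_0=\Phi^{-1}(f_0)$ and $\Pi_N=\operatorname{Law}(\Phi(u_N))$. The loss $\|\cdot\|$ is $\|\cdot\|_2$.

The posterior *contracts at rate* $\varepsilon_N$ if, for all large $M$,

$$\mathbb E_{f_0}\Pi_N\big(f:\|f-f_0\|\le M\varepsilon_N\mid\{(\mathbf X_i,Y_i)\}_{i=1}^N\big)\longrightarrow1 .$$

We use the following standard criterion.

**Proposition 2.1** ([19]). *Let $u_N$ be centered finite rank GPs with continuous paths and RKHSs $\mathbb H_N$. Let $\varepsilon_N\to0$ with $N\varepsilon_N^2\to\infty$. Suppose that there are a constant $C$ and $v_N\in\mathbb H_N$ such that, for large $N$,*

$$\|v_N-\omega_0\|\le C\varepsilon_N,\qquad\|v_N\|_{\mathbb H_N}^2\le CN\varepsilon_N^2,\qquad-\log\mathbb P(\|u_N\|<C\varepsilon_N)\le CN\varepsilon_N^2 .$$

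*Then, in either model, the posterior contracts at rate $\varepsilon_N$.*

To obtain this form, let $\epsilon$ be a large multiple of $\varepsilon_N$ and apply the nonasymptotic result [19, Theorem 2.1] to $u_N$ with center $v_N$. It gives $\mathbb P(\|u_N-\omega_0\|<3\epsilon)\ge e^{-N\epsilon^2}$. For each $A>1$, it also gives a set of prior probability at least $1-e^{-AN\epsilon^2}$ whose metric entropy at radius $3\epsilon$ is at most $6AN\epsilon^2$. As in [19, Theorems 3.2 and 3.3], these bounds verify the general contraction theorems of [6, 7], which allow the prior to vary with $N$.

### 2.4 Hypotheses on the Truth

The concentration function of the exact prior in $L^p$ is

$$\varphi_{\omega_0}(\epsilon;p)=\inf_{g\in\mathbb H:\ \|g-\omega_0\|_p<\epsilon}\|g\|_{\mathbb H}^2-\log\mathbb P(\|u\|_p<\epsilon),$$

where $\|\cdot\|_\infty$ is the pointwise supremum norm. Let $\mathcal B^\beta$ be the class of functions $\omega$ with

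$$\sup_{k\ge0}\,2^{\beta k}\inf_{g\in T_{2^k}}\|\omega-g\|_\infty<\infty .$$

It contains the Besov-type space of [17]. The minimax rate for regularity $\beta$ is

$$\bar\varepsilon_N=N^{-\beta/(2\beta+D)}=N^{-\beta/(2s)},\qquad\text{so that}\qquad N\bar\varepsilon_N^2=\bar\varepsilon_N^{-D/\beta}=N^{D/(2s)} .$$

We consider three hypotheses on $f_0$ and on a sequence $\varepsilon_N\to0$, with inequalities required for all large $N$. Each comes with parameters $p,\sigma,H$ that are used throughout.

| | Model | Hypothesis | $p$ | $\sigma$ | $H$ |
|---|---|---|---|---|---|
| (R) | regression | $\varphi_{\omega_0}(\varepsilon_N;\infty)\le N\varepsilon_N^2$ | $\infty$ | $\beta$ | $N^{1/(2\beta)}$ |
| (C) | classification | $\varphi_{\omega_0}(\varepsilon_N;2)\le N\varepsilon_N^2$ | $2$ | $s$ | $N^{1/(2s)}$ |
| (B) | either | $\omega_0\in\mathcal B^\beta$ and $\varepsilon_N=\bar\varepsilon_N$ | $\infty$ | $\beta$ | $N^{1/(2s)}$ |

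Hypotheses (R) and (C) are those of [17, Theorem 3.8], and (B) is the main example there. We say that a sequence of priors *preserves rates* under a hypothesis if the posterior contracts at rate $\varepsilon_N$ for every pair $(f_0,\varepsilon_N)$ satisfying it and, in regression, for every sequence of designs. As in [17], the priors are therefore chosen without knowledge of $f_0$, $\varepsilon_N$ or the design.

## 3 Main Results

Fix one of the three hypotheses. For $r>0$, define the exponent $\gamma(r)$ by

$$N^{\gamma(r)}=H^D\,\bar\varepsilon_N^{\,-D(1/r-1/\sigma)_+}.\tag{3.1}$$

The parameter $r$ is the order at which approximation saturates. It will be $2$ for a single grid and $2D$ for arbitrary families of tent functions.

### 3.1 Multiscale Construction and Approximation Bounds

We first split $u$ into scales. With $\kappa_k=2^k\kappa$, set

$$F_k(\lambda)=\kappa^{2\beta}\big[(\kappa_k^2+\lambda)^{-s}-(\kappa_{k+1}^2+\lambda)^{-s}\big],\qquad k\ge0.$$

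Then $\sum_kF_k=F$, so $u$ is a sum of independent fields with spectra $F_k$. By the mean value theorem,

$$F_k(\lambda)\asymp4^k(4^k+\lambda)^{-s-1}.\tag{3.2}$$

Next we choose grids for each scale. Fix a depth $P\in\mathbb N$, and let

$$\mathcal I=\{\boldsymbol\ell\in\mathbb N^D:|\boldsymbol\ell|_1\le P+D-1\},\qquad m=\#\mathcal I,\qquad J=\lfloor\log_2H\rfloor .$$

For $0\le k\le J$, put

$$a_k=\bar\varepsilon_N^{-1}\wedge2^{\sigma(J-k)},\qquad b_k=\Big\lceil2\big((J-k+1)^2a_k\big)^{1/(2P)}\Big\rceil,\qquad\mathbf K(k,\boldsymbol\ell)=\big(2^kb_k^{\ell_1},\dots,2^kb_k^{\ell_D}\big).\tag{3.3}$$

The number $a_k\ge1$ will bound the size of scale $k$ of the truth, in units of $\varepsilon_N$. The *sparse grid representation* of $u$ is the sum of independent fields

$$u_N=\frac1{\sqrt m}\sum_{k=0}^J\sum_{\boldsymbol\ell\in\mathcal I}u_{\mathbf K(k,\boldsymbol\ell)}[F_k].\tag{3.4}$$

Its size $n_N$ is the total number of tent functions on all these grids, counted with multiplicity.

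For integer $s$ and lumped mass, (3.4) has the form (1.1) with sparse $\mathbf Q$. Indeed,

$$F_k(\lambda)=3\kappa^{2\beta}\kappa_k^2\sum_{j=1}^s(\kappa_k^2+\lambda)^{-j}(\kappa_{k+1}^2+\lambda)^{-(s+1-j)} .$$

Each term of (3.4) is thus a sum of $s$ independent fields with precision matrices $\mathbf M\,q(\mathbf M^{-1}\mathbf G)$, for polynomials $q$ of degree $s+1$. Stacking the weights multiplies $n_N$ by $s$. It gives a block diagonal $\mathbf Q$ with at most $(2s+3)^D$ nonzero entries per row.

Our results rest on three lemmas. The first is the classical sparse grid estimate, written for a fixed depth and a large refinement factor.

**Lemma 3.1.** *Let $B\ge1$ and $b\ge2$ be integers, and let $p\in\{2,\infty\}$. There are coefficients $\alpha_{\boldsymbol\ell}$, depending only on $D$ and $P$, with $|\alpha_{\boldsymbol\ell}|\le2^D$ and*

$$\Big\|g-\sum_{\boldsymbol\ell\in\mathcal I}\alpha_{\boldsymbol\ell}I_{(Bb^{\ell_1},\dots,Bb^{\ell_D})}g\Big\|_p\lesssim b^{-2P}\|g\|_p\qquad\text{for all }g\in T_B .$$

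*If $\min_dK_d\ge B$, then also $\|g-I_{\mathbf K}g\|_p\lesssim(B/\min_dK_d)^2\|g\|_p$.*

The second shows that (3.4) does represent $u$, and that using many grids costs no prior mass.

**Lemma 3.2.** *The covariance function of (3.4) converges uniformly to that of $u$ as $N\to\infty$. Moreover, there is a constant $C$ such that, for all $N$ and all probability measures $\mu$ on $\mathcal D$,*

$$-\log\mathbb P\big(\|u_N\|_{L^2(\mu)}<C\bar\varepsilon_N\big)\le CN\bar\varepsilon_N^2 .$$

*The same bound holds for $u_{\mathbf K}[F]$, uniformly in $\mathbf K$.*

The third limits what any family of tent functions can approximate.

**Lemma 3.3.** *Let $V$ be spanned by $n$ tent functions and set $r=2D$, or let $V=V_{\mathbf K}$ have dimension $n$ and set $r=2$. For $B\in\mathbb N$, write $\psi=\psi_{(B,\dots,B)}$ and $\rho=(1\wedge Bn^{-1/D})^r$. The following hold with constants depending only on $D,s,\kappa$.*

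1. *For $0<A\le1$, we have $\inf_{v\in V}\big\|1\wedge|A\psi-v|\big\|_2\gtrsim A\rho$.*
2. *For $N\ge3^D$, there are $N$ distinct design points with $\inf_{v\in V}\|\psi-v\|_N\gtrsim\rho$. There is also a function $\chi$, equal to $\psi$ at these points, with $\|\chi\|_\infty\le1$ and $\|\chi\|_{\mathbb H}\lesssim B^\beta$.*

### 3.2 The Optimal Number of Basis Functions

**Theorem 3.4.** *Let $D\ge1$ and $s>D/2$, and fix one of the hypotheses (R), (C), (B).*

1. *Sufficiency: For every depth $P$, the prior (3.4) preserves rates. If $\sigma<2D$ and $P>(D-1)\sigma/(2D-\sigma)$, its size satisfies*
$$n_N\lesssim N^{\gamma(2D)}.$$
*If $\sigma\ge2D$, then for every $\delta>0$ there is a depth $P$ for which $n_N\lesssim N^{\gamma(2D)+\delta}$.*

2. *Necessity: Let $u_N$ be any random functions, Gaussian or not, taking values in deterministic spaces $V_N$ spanned by $n_N$ tent functions. If*
$$\liminf_{N\to\infty}\,n_NN^{-\gamma(2D)}=0,$$
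*then rates are not preserved. More precisely, there is a pair $(f_0,\varepsilon_N)$ satisfying the hypothesis, and in regression a sequence of designs, such that for every $M$*
$$\Pi_N\big(f:\|f-f_0\|\le M\varepsilon_N\mid\{(\mathbf X_i,Y_i)\}_{i=1}^N\big)=0\quad\text{for infinitely many }N .$$

The truth in the second part is a single function that does not change with $N$. The same arguments identify the best scaling for the prior of [17], which serves as a benchmark.

**Proposition 3.5.** *The priors $u_{\mathbf K_N}[F]$ preserve rates if $\min_dK_{N,d}\ge N^{\gamma(2)/D}$, with an extra factor $\sqrt{\log N}$ on the right when $\sigma=2$. If $\liminf_NN^{-\gamma(2)}\dim V_{\mathbf K_N}=0$, then no priors on the spaces $V_{\mathbf K_N}$ preserve rates.*

**Remark 3.6.** Written out, the exponents of $N$ are as follows.

| | [17, Theorem 3.8] | Best single grid, $\gamma(2)$ | Optimal, $\gamma(2D)$ |
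|---|---|---|---|
| (R) | $\frac{D}{(2s-2D)\wedge4}$, for $s>D$ | $\frac D{2\beta}+\frac{D(\beta-2)_+}{4s}$ | $\frac D{2\beta}+\frac{(\beta-2D)_+}{4s}$ |
| (C) | $\frac{D}{(2s-D)\wedge4}$ | $\frac D{2s}+\frac{D\beta(s-2)_+}{4s^2}$ | $\frac D{2s}+\frac{\beta(s-2D)_+}{4s^2}$ |
| (B) | as in (R) or (C) | $\frac D{2s}+\frac{D(\beta-2)_+}{4s}$ | $\frac D{2s}+\frac{(\beta-2D)_+}{4s}$ |

The exponent $\gamma(2)$ is always strictly below that of [17]. In turn, $\gamma(2D)<\gamma(2)$ whenever $D\ge2$ and $\sigma>2$. In that range, no sharper analysis of a single grid could give Theorem 3.4.

The scalings (1.2) yield $n=o(N)$ only for $D\le3$, and then only if $s>3D/2$ in regression or $s>D$ in classification. Theorem 3.4 yields $n=o(N)$ in every dimension, for all $s>D/2$ under (C) and (B), and for all $s>D$ under (R). When $\sigma\ge2D$, we have $\gamma(2D)\le1/4$.

**Remark 3.7.** The prior (3.4) uses $O(\log N)$ grids, so the matrix $\mathbf S=(e_j(\mathbf X_i))$ has $O(\log N)$ nonzero entries per row. Even with dense factorizations, the regression posterior of the weights costs $O(N\log^2N+n_N^3)$ operations. Under (B) with $s>3D/2$ and a suitable depth, this is $O(N\log^2N)$ in every dimension.

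## 4 Discussion and Open Directions

We have identified the growth exponent of the smallest tent function prior that retains the contraction rates of a Matérn-type GP. Unlike [17], we do not require the FE prior to be within $N^{-1/2}$ of $u$. Each scale of the truth only has to be reproduced to the statistical accuracy, by a function of controlled RKHS norm. Several questions remain.

**The Saturated Regime.** For $\sigma\ge2D$ we determine the optimal exponent but not the exact order of $n$. Letting $P$ grow with $N$ would reduce the factor $N^\delta$, but it would inflate our bound on the RKHS norm.

**Grids Adapted to the Design.** The lower bound in regression uses clustered designs, chosen after the basis. It does not exclude smaller bases built from the design points. The lower bound in classification has no such restriction, since the design there is uniform.

**Moderate Sample Sizes.** Our results are asymptotic, and the constants grow with $D$ and $P$. We have not studied numerically at which sample size (3.4) overtakes a single grid, nor tracked the dependence on $\kappa$.

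## 5 Proof of Main Results

### Proof of Lemma 3.1

First let $D=1$. The error bound for linear interpolation and Bernstein's inequality give

$$\|g-I_Kg\|_p\le K^{-2}\|g''\|_p\le(\pi B/K)^2\|g\|_p,\qquad g\in T_B.\tag{5.1}$$

Set $R_1=I_{Bb}$ and $R_\ell=I_{Bb^\ell}-I_{Bb^{\ell-1}}$ for $\ell\ge2$. By (5.1), $\|R_\ell g\|_p\le20\,b^{-2(\ell-1)}\|g\|_p$ for all $\ell\ge1$.

For general $D$, an operator acting on one variable preserves the property of being a cosine polynomial of degree at most $B$ in the others. The univariate bounds can therefore be applied one variable at a time, using Fubini's theorem when $p=2$. Telescoping over the variables gives the second assertion of the lemma. For $R_{\boldsymbol\ell}=R_{\ell_1}\otimes\dots\otimes R_{\ell_D}$ we obtain

$$\|R_{\boldsymbol\ell}g\|_p\le20^Db^{-2(|\boldsymbol\ell|_1-D)}\|g\|_p .$$

Hence $\sum_{\boldsymbol\ell}R_{\boldsymbol\ell}g$ converges absolutely. Its sum is $g$, because the partial sum over $\{1,\dots,L\}^D$ equals $I_{(Bb^L,\dots,Bb^L)}g$. Since $b\ge2$,

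$$\Big\|g-\sum_{\boldsymbol\ell\in\mathcal I}R_{\boldsymbol\ell}g\Big\|_p\le20^D\sum_{j\ge P}(j+1)^{D-1}b^{-2j}\|g\|_p\lesssim b^{-2P}\|g\|_p .$$

Finally, expand each $R_{\boldsymbol\ell}$ into interpolation operators. The set $\mathcal I$ is downward closed, so only indices in $\mathcal I$ occur. Each occurs at most $2^D$ times, with signs $\pm1$. ∎

### Proof of Lemma 3.2

**Covariance.** By (2.2), the covariance of $u_N$ is the average over $\boldsymbol\ell\in\mathcal I$ of

$$\sum_{k\le J}\ \sum_{\mathbf i\le\mathbf K}F_k(\Lambda_{\mathbf K,\mathbf i})\,c_{\mathbf K,\mathbf i}^2\,I_{\mathbf K}\psi_{\mathbf i}(\mathbf x)\,I_{\mathbf K}\psi_{\mathbf i}(\mathbf x'),\qquad\mathbf K=\mathbf K(k,\boldsymbol\ell).$$

We have $|I_{\mathbf K}\psi_{\mathbf i}|\le1$. By (3.2), the $(k,\mathbf i)$ term is thus bounded by a multiple of $4^k(4^k+|\mathbf i|^2)^{-s-1}$. This bound is summable over $(k,\mathbf i)$, because

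$$\sum_{\mathbf i\in\mathbb N_0^D}4^k(4^k+|\mathbf i|^2)^{-s-1}\lesssim4^{-\beta k}.\tag{5.2}$$

For fixed $k$ we have $b_k\to\infty$, so the $(k,\mathbf i)$ term converges uniformly to $F_k(\Lambda_{\mathbf i})\psi_{\mathbf i}(\mathbf x)\psi_{\mathbf i}(\mathbf x')/\|\psi_{\mathbf i}\|_2^2$. Dominated convergence and $\sum_kF_k=F$ prove the first claim.

**Small balls.** By (2.2), either field in the statement is a finite sum $U=\sum_jt_j\xi_j\phi_j$ with $|\phi_j|\le1$. Let $\boldsymbol\Gamma$ be the Gram matrix of the functions $t_j\phi_j$ in $L^2(\mu)$. Hadamard's determinant inequality gives

$$\mathbb E\exp\big(-\tfrac N2\|U\|_{L^2(\mu)}^2\big)=\det(\mathbf I+N\boldsymbol\Gamma)^{-1/2}\ge e^{-\Sigma/2},\qquad\Sigma=\sum_j\log(1+Nt_j^2).$$

Consequently,

$$\mathbb P(\|U\|_{L^2(\mu)}<\epsilon)\ge e^{-\Sigma/2}-e^{-N\epsilon^2/2}.\tag{5.3}$$

For $q>D/2$ and $A>0$, comparison with an integral shows that

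$$\sum_{\mathbf i\in\mathbb N_0^D}\log\big(1+A(1+|\mathbf i|^2)^{-q}\big)\le\int_{\mathbb R^D}\log\big(1+(2D)^qA|\mathbf y|^{-2q}\big)\,d\mathbf y=C_{q,D}\,A^{D/(2q)} .$$

For $u_{\mathbf K}[F]$, taking $q=s$ gives $\Sigma\lesssim N^{D/(2s)}$. For (3.4), use $q=s+1$ on the scales with $2^k\le N^{1/(2s)}$, and use $\log(1+x)\le x$ with (5.2) on the others. This gives

$$\Sigma\lesssim\sum_{2^k\le N^{1/(2s)}}(N4^k)^{D/(2s+2)}+\sum_{2^k>N^{1/(2s)}}N4^{-\beta k}\lesssim N^{D/(2s)} .$$

In both cases $\Sigma\le C_0N\bar\varepsilon_N^2$. Take $\epsilon^2=(C_0+2)\bar\varepsilon_N^2$. Since $N\bar\varepsilon_N^2\ge1$, the right side of (5.3) is at least $(1-e^{-1})e^{-C_0N\bar\varepsilon_N^2/2}$. ∎

### Proof of Lemma 3.3

Fix $\theta>0$ with $6(D+1)\theta\le2^{-D-1}$, and set $t=\theta/\max\{B,n^{1/D}\}$. With $\mathbf e_d$ the coordinate vectors, define

$$\Box_d\,\omega(\mathbf x)=\omega(\mathbf x+t\mathbf e_d)-2\omega(\mathbf x)+\omega(\mathbf x-t\mathbf e_d).$$

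**A difference operator that annihilates $V$ at most points.** In the first case of the lemma, let $\Box=\Box_1\cdots\Box_D$. Call a point a *corner* of a tent function if each of its coordinates is a breakpoint of the corresponding factor. There are at most $3^Dn$ corners in total.

Applied to a tent function, $\Box$ gives the product of the second differences of its factors. This product vanishes at $\mathbf x$ unless $\mathbf x+[-t,t]^D$ contains a corner. Thus $\Box v=0$ for all $v\in V$ outside one closed set $\mathcal Z$, of measure at most $3^Dn(2t)^D\le(6\theta)^D\le6\theta$.

In the case $V=V_{\mathbf K}$, choose $d$ with $K_d+1\le n^{1/D}$ and let $\Box=\Box_d$. The same conclusion holds with $\mathcal Z$ the set where $x_d$ is within $t$ of a node. Its measure is at most $2tn^{1/D}\le2\theta$.

In both cases the open set $\mathcal U=(3\theta/B,1-3\theta/B)^D\setminus\mathcal Z$ satisfies $|\mathcal D\setminus\mathcal U|\le2^{-D-1}$. Since $\|\psi\|_2^2=2^{-D}$ and $|\psi|\le1$,

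$$\int_{\mathcal U}\psi^2\ge2^{-D-1}.\tag{5.4}$$

Now $\Box_d\psi=-4\sin^2(\pi Bt/2)\psi$ and $Bt\le1$, so $|\Box\psi|\ge(2Bt)^r|\psi|=(2\theta)^r\rho|\psi|$. The absolute values of the coefficients of $\Box$ add up to $2^r$. Hence, for all $v\in V$, $A>0$ and $\mathbf x\in\mathcal U$,

$$\max_{\mathbf z\in\{-1,0,1\}^D}|(A\psi-v)(\mathbf x+t\mathbf z)|\ge\theta^rA\rho\,|\psi(\mathbf x)|.\tag{5.5}$$

**Part 1.** For $A\le1$ the right side of (5.5) is at most one, so we may truncate the left side at one. Square, bound the maximum by the sum, and integrate over $\mathcal U$. By (5.4),

$$3^D\big\|1\wedge|A\psi-v|\big\|_2^2\ge2^{-D-1}(\theta^rA\rho)^2 .$$

**Part 2.** By (5.4), there is a ball in $\mathcal U$, with center $\mathbf x_0$ and radius less than $t/2$, on which $\psi^2>2^{-D-2}$. Choose $\lfloor N/3^D\rfloor$ distinct points $\mathbf x$ in this ball. Their stencils $\mathbf x+t\{-1,0,1\}^D$ are disjoint. Take the union of these stencils as the design, completed to $N$ points by further points of the ball. Applying (5.5) with $A=1$ to each stencil gives $\|\psi-v\|_N\gtrsim\rho$.

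Fix a smooth $\zeta:\mathbb R^D\to[0,1]$, equal to one on $[-2,2]^D$ and supported in $[-3,3]^D$. Set

$$\chi(\mathbf x)=\psi(\mathbf x)\,\zeta\big(B(\mathbf x-\mathbf x_0)/\theta\big).$$

This function equals $\psi$ on the design and is supported in the interior of $\mathcal D$. For $j\in\mathbb N_0$, integration by parts and scaling give

$$\sum_{\mathbf i}(1+\Lambda_{\mathbf i})^{2j}\hat\chi_{\mathbf i}^2\asymp\|(1-\Delta)^j\chi\|_2^2\le C_jB^{4j-D}.$$

Hölder's inequality between $j=0$ and some $j\ge s/2$ yields $\|\chi\|_{\mathbb H}^2\lesssim B^{2s-D}=B^{2\beta}$. ∎

### Proof of Theorem 3.4, sufficiency

**A lower bound on the rate.** We claim that $\varepsilon_N\gtrsim\bar\varepsilon_N$. Under (B) there is nothing to prove. Under (R) or (C), since $\|u\|_2\le\|u\|_\infty$,

$$e^{-N\varepsilon_N^2}\le\mathbb P(\|u\|_2<\varepsilon_N)\le e^{N\varepsilon_N^2/2}\,\mathbb Ee^{-N\|u\|_2^2/2}=e^{N\varepsilon_N^2/2}\prod_{\mathbf i}\big(1+NF(\Lambda_{\mathbf i})\big)^{-1/2}.$$

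At least $N^{D/(2s)}$ indices satisfy $|\mathbf i|_\infty\le N^{1/(2s)}$, and $NF(\Lambda_{\mathbf i})\gtrsim1$ for each of them. Thus $N\varepsilon_N^2\gtrsim N^{D/(2s)}$, as claimed.

In particular $N\varepsilon_N^2\to\infty$. Lemma 3.2, with $\mu$ the empirical or the Lebesgue measure, gives the small ball condition of Proposition 2.1.

**Splitting the truth into scales.** Let $\eta(y)=2(1-|y|)_+-(1-2|y|)_+$, and let $S_B$ multiply the coefficient of $\psi_{\mathbf i}$ by $\prod_d\eta(i_d/B)$. Then $S_B$ maps into $T_B$ and is the identity on $T_{B/2}$. The function $(1-|y|)_+$ is the Fourier transform of a probability density. Passing to even periodic extensions therefore shows that $S_B$ has norm at most $3^D$ on $L^2$ and on $L^\infty$.

Under (R) or (C), choose $g\in\mathbb H$ with $\|g-\omega_0\|_p<\varepsilon_N$ and $\|g\|_{\mathbb H}^2\le2N\varepsilon_N^2$. Under (B), take $g=\omega_0$. Define

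$$g_0=S_1g,\qquad g_k=(S_{2^k}-S_{2^{k-1}})g\quad(k\ge1).$$

For $k\ge1$, the function $g_k$ contains only frequencies with $2^{k-2}<|\mathbf i|_\infty<2^k$. Each frequency thus occurs in at most two of the $g_k$. We claim that

$$\|g_k\|_p\lesssim\varepsilon_N(H/2^k)^\sigma\quad(k\ge0),\qquad\sum_{k\le J}4^{sk}\|g_k\|_2^2\lesssim N\varepsilon_N^2.\tag{5.6}$$

Under (R) or (C), we have $\sum_{k\ge0}4^{sk}\|g_k\|_2^2\lesssim\|g\|_{\mathbb H}^2$. The Cauchy–Schwarz inequality also gives $\|g_k\|_\infty\lesssim2^{kD/2}\|g_k\|_2$. Hence $\|g_k\|_p\lesssim2^{-\sigma k}\sqrt N\varepsilon_N$, and (5.6) follows because $H^\sigma=\sqrt N$.

Under (B), the properties of $S_B$ give $\|g-S_{2^k}g\|_\infty\lesssim2^{-\beta k}$. Therefore $\|g_k\|_\infty\lesssim2^{-\beta k}=\bar\varepsilon_N(H/2^k)^\beta$. The sum in (5.6) is then at most a multiple of $\sum_{k\le J}2^{kD}\lesssim N\bar\varepsilon_N^2$. This proves the claim.

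In all cases we also have $\|g_k\|_p\lesssim\|g\|_p\lesssim1\lesssim\varepsilon_N/\bar\varepsilon_N$. Combining this with (5.6), and summing the geometric tail over $k>J$, gives

$$\|g_k\|_p\lesssim a_k\varepsilon_N\quad(k\le J),\qquad\Big\|\omega_0-\sum_{k\le J}g_k\Big\|_p\lesssim\varepsilon_N.\tag{5.7}$$

**Approximation in the discrete RKHS.** Set

$$v_N=\sum_{k\le J}\sum_{\boldsymbol\ell\in\mathcal I}\alpha_{\boldsymbol\ell}\,I_{\mathbf K(k,\boldsymbol\ell)}g_k .$$

The loss is dominated by $\|\cdot\|_p$ in each case. Lemma 3.1, (5.7) and (3.3) yield

$$\|v_N-\omega_0\|\lesssim\varepsilon_N+\varepsilon_N\sum_{k\le J}b_k^{-2P}a_k\le\varepsilon_N\Big(1+\sum_{k\le J}(J-k+1)^{-2}\Big)\lesssim\varepsilon_N .$$

Expand every term of (3.4) by (2.2). Each frequency $\mathbf i$ of $g_k$ satisfies $\mathbf i\le\mathbf K=\mathbf K(k,\boldsymbol\ell)$. So $v_N$ is obtained from this expansion by replacing the Gaussian variable with index $(k,\boldsymbol\ell,\mathbf i)$ by the number

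$$\sqrt m\,\alpha_{\boldsymbol\ell}\,\hat g_{k,\mathbf i}\,F_k(\Lambda_{\mathbf K,\mathbf i})^{-1/2}c_{\mathbf K,\mathbf i}^{-1}.$$

The RKHS norm of $v_N$ is at most the Euclidean norm of these numbers. By (3.2), $F_k(\Lambda_{\mathbf K,\mathbf i})\asymp4^{-sk}$ when $|\mathbf i|_\infty\le2^k$. Since $m$ is fixed, (5.6) gives

$$\|v_N\|_{\mathbb H_N}^2\lesssim m^2\sum_{k\le J}4^{sk}\|g_k\|_2^2\lesssim N\varepsilon_N^2 .$$

Proposition 2.1 now shows that rates are preserved.

**Counting the basis functions.** Let $\vartheta=1+(D-1)/P$. By (3.3),

$$n_N\le2^Dm\sum_{k\le J}2^{kD}b_k^{P+D-1}\lesssim\sum_{k\le J}2^{kD}(J-k+1)^\vartheta a_k^{\vartheta/2}.$$

If $\sigma<2D$, the condition on $P$ says that $\vartheta\sigma<2D$. Then

$$n_N\lesssim2^{JD}\sum_{j\ge0}(j+1)^\vartheta\,2^{-j(D-\vartheta\sigma/2)}\lesssim H^D=N^{\gamma(2D)} .$$

If $\sigma\ge2D$, bounding the minimum in (3.3) by a weighted geometric mean gives

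$$a_k\le\bar\varepsilon_N^{-(1-2D/\sigma)}(H/2^k)^{2D}.$$

This says that $2^{kD}a_k^{1/2}\le N^{\gamma(2D)}$. Using also $a_k\le\bar\varepsilon_N^{-1}$, we obtain

$$n_N\lesssim(J+1)^{1+\vartheta}\,\bar\varepsilon_N^{-(D-1)/(2P)}\,N^{\gamma(2D)},$$

which is $O(N^{\gamma(2D)+\delta})$ for large $P$. ∎

### Proof of Theorem 3.4, necessity

We treat both cases of Lemma 3.3 at once, so that the argument also covers Proposition 3.5. Restrict $N$ to an infinite set along which $\nu_N=n_NN^{-\gamma(r)}\to0$. Define

$$E_N(\omega)=\inf_{v\in V_N}\|\omega-v\|_N\ \ \text{(regression)},\qquad E_N(\omega)=\inf_{v\in V_N}\big\|1\wedge|\omega-v|\big\|_2\ \ \text{(classification)},$$

with the design chosen below. The functional $E_N$ is even and subadditive, and $E_N(\omega)\le\|\omega\|_\infty$.

**A hard function for each $N$.** Let $B_0=H\bar\varepsilon_N^{1/\sigma}$, which is at least one under each hypothesis. By (3.1),

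$$N^{r\gamma(r)/D}=H^r\quad\text{if }\sigma\le r,\qquad N^{r\gamma(r)/D}=B_0^r/\bar\varepsilon_N\quad\text{if }\sigma>r.\tag{5.8}$$

Choose $L_N\to\infty$ so slowly that $L_N\le\log N$ and $L_N^{|r-\sigma|}\nu_N^{r/D}\to0$. Let $B_N$ be a power of two with $B_N\asymp H/L_N$ if $\sigma\le r$, and $B_N\asymp L_NB_0$ if $\sigma>r$. Put

$$A_N=\bar\varepsilon_N(H/B_N)^\sigma=(B_0/B_N)^\sigma .$$

Since $H/B_0$ is a positive power of $N$, both $B_N/B_0$ and $H/B_N$ tend to infinity. Together with (5.8), this gives

$$A_N\to0,\qquad\frac{A_N}{\bar\varepsilon_N}\to\infty,\qquad\frac{A_N}{\bar\varepsilon_N}\Big(\frac{B_N}{n_N^{1/D}}\Big)^r\asymp L_N^{-|r-\sigma|}\nu_N^{-r/D}\to\infty .$$

Apply Lemma 3.3 with $B=B_N$, and in regression use the design it provides. Let $\omega_N=A_N\chi$ under (R), and $\omega_N=A_N\psi$ under (C) or (B). Then

$$\|\omega_N\|_\infty\to0,\qquad E_N(\omega_N)/\bar\varepsilon_N\to\infty.\tag{5.9}$$

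Under (R) and (C) we also have $\|\omega_N\|_{\mathbb H}\lesssim A_NB_N^\sigma=\sqrt N\bar\varepsilon_N$. Under (B) we have $B_0=1$, so $A_N=B_N^{-\beta}$.

**A single truth.** We use a gliding hump argument. Set $N_0=1$, and choose $N_1<N_2<\cdots$ so that $B_{N_j}$ is strictly increasing and

$$\|\omega_{N_j}\|_\infty\le2^{-j}\bar\varepsilon_{N_{j-1}},\qquad\sum_{1\le i<j}\|\omega_{N_i}\|_{\mathbb H}\le\sqrt{N_j}\,\bar\varepsilon_{N_j}.$$

This is possible by (5.9) and because $\sqrt N\bar\varepsilon_N\to\infty$.

Let $W_0=0$. Since $E_{N_j}$ is even and subadditive, we can choose $W_j\in\{W_{j-1},\,W_{j-1}+\omega_{N_j}\}$ with $E_{N_j}(W_j)\ge\frac12E_{N_j}(\omega_{N_j})$. The uniform limit $\omega_0=\lim_jW_j$ satisfies $\|\omega_0\|_\infty\le1$ and $\|\omega_0-W_j\|_\infty\le\bar\varepsilon_{N_j}$. By (5.9),

$$E_{N_j}(\omega_0)/\bar\varepsilon_{N_j}\to\infty.\tag{5.10}$$

**The hypothesis holds.** Under (B), the $B_{N_j}$ are distinct powers of two, so

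$$\inf_{g\in T_{2^k}}\|\omega_0-g\|_\infty\le\sum_{j:\,B_{N_j}>2^k}B_{N_j}^{-\beta}\lesssim2^{-\beta k}.$$

Hence $\omega_0\in\mathcal B^\beta$.

Under (R) or (C), we have $\|W_j\|_{\mathbb H}^2\lesssim N_j\bar\varepsilon_{N_j}^2$. Use $g=W_j$ in the concentration function, together with (2.1). This gives $\varphi_{\omega_0}(2\bar\varepsilon_{N_j};p)\le C_1^2N_j\bar\varepsilon_{N_j}^2$ for some $C_1\ge2$. Set $\varepsilon_N=C_1\bar\varepsilon_{N_j}$ for $N_j\le N<N_{j+1}$. Then $\varepsilon_N\to0$. Since the concentration function is nonincreasing, $\varphi_{\omega_0}(\varepsilon_N;p)\le N\varepsilon_N^2$ for all $N\ge N_1$.

**The posterior misses the truth.** In regression, every element of $V_N$ is at distance at least $E_N(\omega_0)$ from $f_0=\omega_0$. In classification, $|\omega_0|\le1$ implies

$$|\Phi(v)-\Phi(\omega_0)|\ge\Phi'(2)\,\big(1\wedge|v-\omega_0|\big),$$

so every element of $\Phi(V_N)$ is at distance at least $\Phi'(2)E_N(\omega_0)$ from $f_0=\Phi(\omega_0)$.

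Fix $M$. By (5.10) and $\varepsilon_{N_j}\asymp\bar\varepsilon_{N_j}$, the ball of radius $M\varepsilon_{N_j}$ around $f_0$ has prior probability zero for all large $j$. Its posterior probability is then zero as well. ∎

### Proof of Proposition 3.5

The second assertion is the single grid case, $r=2$, of the preceding proof.

For the first, take the functions $g_k$ from the proof of sufficiency, and write $K=\min_dK_{N,d}$, so that $K\ge2^J$. Set $v_N=I_{\mathbf K_N}\sum_{k\le J}g_k$. By (2.2), the bounded overlap of the frequencies, and (5.6),

$$\|v_N\|_{\mathbb H_N}^2\lesssim\Big\|\sum_{k\le J}g_k\Big\|_{\mathbb H}^2\lesssim\sum_{k\le J}4^{sk}\|g_k\|_2^2\lesssim N\varepsilon_N^2 .$$

Lemma 3.1 and (5.7) give

$$\|v_N-\omega_0\|\lesssim\varepsilon_N\Big(1+K^{-2}\sum_{k\le J}4^ka_k\Big).$$

The sum is $O(H^2)$ if $\sigma<2$, and $O(H^2\log N)$ if $\sigma=2$. If $\sigma>2$, splitting it at $2^k=B_0$ gives two geometric sums, each $O(B_0^2/\bar\varepsilon_N)$. By (5.8) and the assumption on $K$, the sum is $O(K^2)$ in all three cases. Lemma 3.2 and Proposition 2.1 complete the proof. ∎
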